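# A one-chain proof of the multiplier characterization of solution sets of convex infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Son and Dinh described the solution set of a convex program with arbitrarily many constraints, given one solution and a finitely supported Lagrange multiplier for it. We prove their theorem, under its original hypotheses, from a single chain of four inequalities that begins and ends at zero. The proof uses no lemma, no Lagrangian function and no subdifferential calculus. When a multiplier is given, the same chain also yields their characterization by subdifferentials of the Lagrangian and their characterization for a semi-convex objective on a Banach space.

**Keywords** Convex infinite programs · Solution sets · Lagrange multipliers · Complementary slackness · Semi-convex functions

**Mathematics Subject Classification** 90C25 · 90C26 · 90C34 · 90C46

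## 1 Introduction

This note concerns the program

$$
\begin{array}{lll}
\text{(P)} & \text{Minimize} & f(x)\\
& \text{subject to} & f_t(x)\le 0,\quad t\in T,\\
& & x\in C.
\end{array}
$$

Here $C$ is a nonempty closed convex set in a locally convex Hausdorff space $X$, the index set $T$ may be infinite, and $f,f_t:X\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. The main theorem of Son and Dinh (2008, Theorem 3.1) starts from a solution $z$ with a Lagrange multiplier $\lambda$. It says that a feasible point $x$ is optimal exactly when

- (a) every constraint with $\lambda_t>0$ is active at $x$, and
- (b) some subgradient of $f$ at $x$ vanishes on $x-z$.

Moreover, the subgradient in (b) can be chosen to be a subgradient at $z$ as well.

Descriptions of type (b) originate with Mangasarian (1988) and were extended by Burke and Ferris (1991). Property (a) is classical for finitely many constraints in $\mathbb R^n$ (Rockafellar 1970, Theorem 28.1). Jeyakumar et al. (2004) combined the two for cone constraints, and Miao and Chen (2015) simplified their conditions in finite dimensions. The usual proof has two stages: a lemma shows that the Lagrangian is constant on the solution set and gives (a), and a second argument gives (b). Son and Dinh proceed in this way and omit the proof of the lemma. Ivanov (2018, Lemma 3.7 and Theorem 3.1) uses the same division for differentiable quasiconvex programs.

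We show that one stage suffices. Evaluating the multiplier rule once, on the vector $x-z$, produces a closed chain of inequalities in which one term gives (a) and another gives (b).

The gain is one of economy in an argument that was already elementary, and we do not claim a new technique. Closing a chain of inequalities is the textbook way to obtain complementary slackness (Boyd and Vandenberghe 2004, Sect. 5.5.2). The closest arguments known to us are the sign argument inside Ivanov's Lemma 3.7 and the step in Son and Dinh's proof of their Theorem 4.2 that deduces activity of constraints from orthogonality. Both serve there to establish (a). Here one computation establishes (a) and (b) together.

Section 2 fixes the notation. Section 3 proves the main theorem, compares the proof with the earlier ones, and derives the Lagrangian and cone-constrained versions. Section 4 treats semi-convex objectives. The results of Son and Dinh on minimizing sequences and on the existence of multipliers are separate from these characterizations and are not reproved.

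## 2 Preliminaries

Let $X^*$ be the topological dual of $X$. For $h:X\to\mathbb R\cup\{+\infty\}$ and a point $a$ with $h(a)$ finite, put

$$
\partial h(a):=\{u\in X^*\mid h(y)\ge h(a)+\langle u,y-a\rangle,\ \forall y\in X\}.
$$

If $h(a)=+\infty$, then $\partial h(a):=\emptyset$. For $a\in C$, put

$$
N_C(a):=\{w\in X^*\mid \langle w,y-a\rangle\le 0,\ \forall y\in C\}.
$$

We write $A$ for the feasible set of the problem under discussion and $S$ for its solution set. The symbol $\mathbb R_+^{(T)}$ stands for the families $\lambda=(\lambda_t)_{t\in T}$ of nonnegative numbers whose support $T(\lambda):=\{t\mid\lambda_t>0\}$ is finite. For such a family, let

$$
A_\lambda:=\{x\in A\mid f_t(x)=0,\ \forall t\in T(\lambda)\}.
$$

We call $\lambda\in\mathbb R_+^{(T)}$ a *Lagrange multiplier* at $z\in S$ if

$$
0\in\partial f(z)+\sum_{t\in T(\lambda)}\lambda_t\,\partial f_t(z)+N_C(z),
\qquad f_t(z)=0,\quad\forall t\in T(\lambda).
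\tag{1}
$$

This is condition (2) of Son and Dinh (2008), with the terms having $\lambda_t=0$ left out. Empty sums are zero.

## 3 Characterizations of the solution set of (P)

We begin with the main theorem. Its proof uses only the definitions above.

**Theorem 3.1** (Son and Dinh 2008, Theorem 3.1) *Let $z\in S$ and $\lambda\in\mathbb R_+^{(T)}$ satisfy* (1). *Then $S=S_1=\bar S_1$, where*

$$
\begin{aligned}
S_1&:=\{x\in A_\lambda\mid \exists u\in\partial f(z)\cap\partial f(x),\ \langle u,x-z\rangle=0\},\\
\bar S_1&:=\{x\in A_\lambda\mid \exists u\in\partial f(x),\ \langle u,x-z\rangle=0\}.
\end{aligned}
$$

*Proof* All sums run over $T(\lambda)$. By (1), choose $u\in\partial f(z)$ and $u_t\in\partial f_t(z)$ with $-u-\sum\lambda_tu_t\in N_C(z)$. For $x\in S$,

$$
0=f(x)-f(z)\ \ge\ \langle u,x-z\rangle\ \ge\ -\sum\lambda_t\langle u_t,x-z\rangle\ \ge\ -\sum\lambda_tf_t(x)\ \ge\ 0.
\tag{2}
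$$

The four inequalities come, in order, from $u\in\partial f(z)$, from the definition of $N_C(z)$, from $u_t\in\partial f_t(z)$ with $f_t(z)=0$, and from $f_t(x)\le0$.

Hence every member of (2) is zero. The last sum has nonpositive terms, so each of them vanishes and $x\in A_\lambda$. Also $\langle u,x-z\rangle=0$, so

$$
f(y)\ge f(z)+\langle u,y-z\rangle=f(x)+\langle u,y-x\rangle,\qquad\forall y\in X,
$$

that is, $u\in\partial f(x)$. Thus $S\subset S_1\subset\bar S_1$.

If $x\in\bar S_1$, then $x$ is feasible and its subgradient inequality, evaluated at $z$, reads $f(z)\ge f(x)$. So $x\in S$. □

All quantities in (2) are finite, although the data may take the value $+\infty$. Indeed, $\partial f(z)\ne\emptyset$ makes $f(x)=f(z)$ finite, and $-\infty<f_t(x)\le0$.

*Remark 3.1* Written out in full, the proof of $S\subset S_1$ in Son and Dinh (2008) consists of the following steps.

1. Use (1) to show that the Lagrangian is constant on $S$ and that $S\subset A_\lambda$. This is their Lemma 3.1, for whose proof they refer to analogous arguments in earlier papers.
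2. Return to (1) and use the inclusion $\sum\lambda_t\partial f_t(z)\subset\partial(\sum\lambda_tf_t)(z)$ to aggregate the constraints.
3. Deduce the variational inequality $\langle u,y-z\rangle\ge0$ for all $y\in A$.
4. Combine it with the subgradient inequality to get $\langle u,x-z\rangle=0$.
5. Check that $u\in\partial f(x)$.

Line (2) replaces steps 1–4, including the omitted proof. Step 5 and the converse inclusion are unchanged. The separate lemma becomes unnecessary because (2) keeps the term $-\sum\lambda_tf_t(x)$, which step 3 discards.

One can also prove a characterization without multipliers first and then intersect it with $A_\lambda$, as Ivanov (2018) does in the differentiable case. That route needs two auxiliary results, the characterization itself and the inclusion $S\subset A_\lambda$. The proof above needs neither as an input.

The second characterization has the Lagrangian in its statement. With $\lambda$ fixed, define

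$$
L(x):=\begin{cases}f(x)+\sum_{t\in T(\lambda)}\lambda_tf_t(x),&x\in C,\\ +\infty,&x\notin C,\end{cases}
$$

and let $D(x):=\partial L(x)\cap(-N_C(x))$ for $x\in C$.

**Theorem 3.2** (Son and Dinh 2008, Theorem 3.2) *Let $z\in S$ and $\lambda\in\mathbb R_+^{(T)}$ satisfy* (1). *Then*

$$
S=\{x\in A_\lambda\mid D(x)=D(z)\}.
$$

*Proof* We have $L=f$ on $A_\lambda$, and (2) showed that $S\subset A_\lambda$. For $x,y\in S$ and $v\in D(x)$,

$$
0=L(y)-L(x)\ge\langle v,y-x\rangle\ge0 .
$$

So $L(y)=L(x)$ and $\langle v,y\rangle=\langle v,x\rangle$. The inequalities defining $v\in D(x)$ involve $x$ only through these two numbers, and therefore $v\in D(y)$. As $x,y\in S$ were arbitrary, $D(x)=D(z)$ for all $x\in S$.

For the converse, note that the first three inequalities in (2) hold at every $x$ with $L(x)<+\infty$, optimal or not. They give $L(x)\ge f(z)=L(z)$, so $0\in D(z)$. If now $x\in A_\lambda$ and $D(x)=D(z)$, then $0\in\partial L(x)$. Hence $f(x)=L(x)\le L(z)=f(z)$, and $x\in S$. □

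The first paragraph of this proof condenses the argument of Son and Dinh's Lemma 3.2. Invariance of this kind goes back to Burke and Ferris (1991).

We next specialize to a cone constraint. Let $K$ be a closed convex cone in a locally convex Hausdorff space $Y$, and put $K^+:=\{\mu\in Y^*\mid\langle\mu,k\rangle\ge0,\ \forall k\in K\}$. Let $g:X\to Y$ be continuous and $K$-convex, so that $\mu g:=\langle\mu,g(\cdot)\rangle$ is continuous and convex for each $\mu\in K^+$. With $f$ and $C$ as before, the problem is

$$
\text{(P1)}\qquad\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\in-K,\quad x\in C.
$$

**Corollary 3.1** *Let $z$ solve* (P1), *and let $\bar\lambda\in K^+$ satisfy*

$$
0\in\partial f(z)+\partial(\bar\lambda g)(z)+N_C(z),\qquad\bar\lambda g(z)=0 .
$$

*Then*

$$
S=\{x\in A\mid\bar\lambda g(x)=0,\ \exists u\in\partial f(x),\ \langle u,x-z\rangle=0\},
$$

*and the formula remains true with $\partial f(z)\cap\partial f(x)$ in place of $\partial f(x)$.*

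*Proof* By the separation theorem, $g(x)\in-K$ if and only if $\mu g(x)\le0$ for all $\mu\in K^+$. Apply Theorem 3.1 with $T=K^+$, $f_\mu=\mu g$, and the multiplier equal to $1$ at $\bar\lambda$ and to $0$ elsewhere. □

Corollary 3.2 of Son and Dinh (2008) is printed with $x\in C$ where we have $x\in A$. The following example shows that feasibility has to be included.

*Example 3.1* Take $X=Y=C=\mathbb R$, $K=[0,+\infty)$, $f\equiv0$, $g(x)=x$, $z=0$ and $\bar\lambda=0$. The hypotheses of Corollary 3.1 hold and $S=(-\infty,0]$. With $C$ in place of $A$, the formula would give all of $\mathbb R$.

## 4 Semi-convex programs

The second, third and fourth inequalities in (2) do not use the subgradient inequality for $f$. To handle a semi-convex objective, we therefore only need a new beginning for the chain.

In this section $X$ is a Banach space. For $f:X\to\mathbb R$ Lipschitz near $x$, Clarke's derivative and subdifferential are

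$$
f^\circ(x;d):=\limsup_{y\to x,\ s\downarrow0}\frac{f(y+sd)-f(y)}{s},
\qquad
\partial^cf(x):=\{u\in X^*\mid\langle u,d\rangle\le f^\circ(x;d),\ \forall d\in X\}.
$$

The function $f^\circ(x;\cdot)$ is finite and sublinear (Clarke 1983, Proposition 2.1.1). One calls $f$ *regular* at $x$ if the one-sided directional derivative $f'(x;d)$ exists and equals $f^\circ(x;d)$ for all $d$.

**Definition 4.1** (Mifflin 1977) A function $f:X\to\mathbb R$ is *semi-convex on $C$* if it is locally Lipschitz and regular at each point of $C$ and, for all $x,y\in C$,

$$
f'(x;y-x)\ge0\ \Longrightarrow\ f(y)\ge f(x).
$$

Let (SP) be the problem of minimizing such a function under the convex constraints of (P).

**Theorem 4.1** (Son and Dinh 2008, Theorem 4.2) *Let $z$ solve* (SP), *and let $\lambda\in\mathbb R_+^{(T)}$ satisfy* (1) *with $\partial^cf(z)$ in place of $\partial f(z)$. Then*

$$
S=\{x\in A_\lambda\mid f'(x;z-x)\ge0\}.
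$$

*Proof* A point $x$ of the right-hand set is feasible, and $f(z)\ge f(x)$ by semi-convexity. So $x\in S$.

Conversely, let $x\in S$ and put $d:=x-z$. The segment $[z,x]$ lies in the convex set $A$, on which $x$ minimizes $f$. Hence $f'(x;z-x)\ge0$.

Since $f$ is continuous on the segment and $f(z)=f(x)$, its maximum there is attained at some $y=z+sd$ with $0\le s<1$. Then $f'(y;d)\le0$, and sublinearity gives

$$
f'(y;z-y)=f'(y;-sd)\ge-sf'(y;d)\ge0 .
$$

By semi-convexity, $f(z)\ge f(y)$. Thus $z$ also maximizes $f$ on the segment, and $f'(z;d)\le0$.

Now choose $u\in\partial^cf(z)$ and $u_t\in\partial f_t(z)$ with $-u-\sum\lambda_tu_t\in N_C(z)$, where sums run over $T(\lambda)$. Regularity at $z$ and the last three inequalities of (2) give

$$
0\ \ge\ f'(z;d)\ \ge\ \langle u,d\rangle\ \ge\ -\sum\lambda_t\langle u_t,d\rangle\ \ge\ -\sum\lambda_tf_t(x)\ \ge\ 0 .
$$

As before, each term of the last sum vanishes, so $x\in A_\lambda$. □

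The inequality $f'(z;d)\le0$ is an instance of Theorem 8 of Mifflin (1977), stated there in $\mathbb R^n$ and quoted by Son and Dinh as their Lemma 4.1. It was proved above to keep the argument self-contained.
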